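\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\fl}{\underline{f}}
\newcommand{\fu}{\overline{f}}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\begin{document}

\title[Sharp convergence rates for transport from 1D to $m$D]{Sharp Convergence Rates for Numerical Optimal Transport from One to Many Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non-local Monge-Amp\`ere equation for optimal transport between an interval $X$ and a set $Y\subset\R^m$. For $m=2$, Cassini and Hamfeldt constructed a monotone scheme with formal truncation error $\bO(h_Y^2+h_X/h_Y)$ and left its convergence open. We show that their scheme can fail to converge, even for polynomial data. We then give a monotone scheme that converges for every $m$ and every smooth twisted cost, with no nestedness assumption. Its error in the maximum norm is $\bO(h_X+h_Y^2)$ for an arbitrary potential $u$, and $\bO(h_X^2+h_Y^2)$ when $u''$ has bounded variation. Both bounds, and all the rates between them, follow from one estimate in terms of a modulus of smoothness of $u$. Examples show that each rate is attained.
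\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Given probability densities $f$ on $X\subset\R^n$ and $g$ on $Y\subset\R^m$, the optimal transport problem asks for a map $T:Y\to X$ that solves
\begin{equation}\label{eq:ot}
\min_{T\#g=f}\int_Y c(T(y),y)\,g(y)\,dy .
\end{equation}
Problems with $m>n$ arise, for instance, when agents described by several characteristics are matched with agents described by one~\cite{CMP}. McCann and Pass~\cite{MP} showed that the Kantorovich potential $u$ on $X$ is then characterised by a non-local equation of Monge-Amp\`ere type. For $n=1$, the case considered here, it reads
\begin{equation}\label{eq:PDE}
\int_{\partial_cu(x)}\frac{u''(x)+c_{xx}(x,y)}{\abs{\nabla_yc_x(x,y)}}\,g(y)\,dH_{m-1}(y)=f(x).
\end{equation}
Here $H_{m-1}$ is Hausdorff measure, and $\partial_cu(x)$ is the set of $y$ for which $x$ is a global minimiser of $u+c(\cdot,y)$.

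Cassini and Hamfeldt~\cite{CH} discretised a local version of~\eqref{eq:PDE} for $m=2$, using grids of spacing $h_X\ll h_Y$ in $X$ and $Y$. Their main result is that the scheme is monotone and consistent, with formal truncation error $\bO(h_Y^2+h_X/h_Y)$. The best balance of the two spacings makes this $\bO(h_X^{2/3})$. Convergence and the treatment of non-smooth solutions were left open.

We first show that this scheme does not converge in general, even under the hypotheses of~\cite{CH} (Proposition~\ref{prop:fail}). We then discretise the non-local equation itself. The resulting scheme is monotone, and Theorem~\ref{thm:main} bounds the actual error of its solutions. Up to an additive constant, the nodal error in the maximum norm is
\[
\begin{array}{ll}
\bO(h_X+h_Y^2)&\text{for every potential }u,\\[2pt]
\bO(h_X^{1+\alpha}+h_Y^2)&\text{if $u''$ is $\alpha$-H\"older continuous in the $L^1$ sense},\\[2pt]
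\bO(h_X^2+h_Y^2)&\text{if $u''$ has bounded variation}.
\end{array}
\]
Even the first bound is smaller than the formal error in~\cite{CH}. The estimates hold for every $m$, and they require no relation between $h_X$ and $h_Y$. The optimal map may be discontinuous, the density $g$ may vanish, and $Y$ may be disconnected. The cost is assumed to be twisted, as in~\cite{MP}. None of the exponents can be improved for this scheme.

\section{Numerical solution of Monge-Amp\`ere equations}\label{sec:ma}

We use the standard notion of monotonicity for a scheme $F_j(U)=0$, where $U=(U_j)$ is a grid function.

\begin{definition}[Monotonicity]
The scheme is \emph{monotone} if each $F_j$ is a non-decreasing function of $U_j$ and of the differences $U_j-U_l$.
\end{definition}

Consistent, monotone, stable schemes converge when the equation has a comparison principle~\cite{BS}. This theory has been adapted to quadratic transport between equal dimensions in~\cite{BM,Hamfeldt}. It proceeds by compactness and gives no rate.

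A second family of monotone schemes prescribes the masses of the cells of a Laguerre diagram. It goes back to Oliker and Prussner~\cite{OP} and to Aurenhammer, Hoffmann and Aronov~\cite{AHA}; see~\cite{KMT} for general costs. Our scheme belongs to this family. In equal dimensions, Berman~\cite{Berman} and Li and Nochetto~\cite{LN} obtained errors of order $h^{1/2}$ in $L^2$ for regular quadratic transport maps. Nochetto and Zhang~\cite{NZ} proved maximum norm rates for the Dirichlet problem under smoothness and uniform convexity assumptions.

Error bounds also follow from quantitative stability. Recent results include sharp H\"older stability of quadratic optimal plans~\cite{Ford}, Lipschitz stability in $L^2$ of Brenier potentials for strongly log-concave sources~\cite{Ruan}, and estimates for general costs under strong $c$-concavity~\cite{GMT}. These bounds involve the Wasserstein distance from a density to a measure on the grid, so they cannot give more than first order. Our analysis rests on a different quantity, the smoothness of $u$ at the scale of the grid.

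In unequal dimensions, the problem with $n=1$ has an explicit solution under the nestedness condition of Chiappori, McCann and Pass~\cite{CMP}. Numerical methods that exploit this condition appear in~\cite{AOP,NP}. We are not aware of an earlier maximum norm error estimate for~\eqref{eq:PDE} in its absence.

\section{PDE formulation}\label{sec:pde}

We work in the following setting.

\begin{hypothesis}[Data]\label{hyp}
Let $X=(0,1)$, let $Y\subset\R^m$ be bounded and open, and let $\mu=f\,dx$ and $\nu=g\,dy$ be probability measures on $X$ and $Y$.
\begin{enumerate}
\item[(H1)] The cost belongs to $C^3(\R\times\R^m)$.
\item[(H2)] For each $y\in\bar Y$, the map $x\mapsto\nabla_yc(x,y)$ is injective on $[0,1]$ and its derivative does not vanish.
\item[(H3)] There are constants with $0<\fl\le f\le\fu$. The density $g\ge0$ is the restriction to $Y$ of a function in $C^2(\R^m)$.
\end{enumerate}
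\end{hypothesis}

The injectivity in (H2) is the twist condition. It is not listed in~\cite{CH}, but it is assumed in the derivation of~\eqref{eq:PDE} in~\cite{MP}. By compactness, (H2) gives a constant $\kappa>0$ and a bounded open set $Y'\supset\bar Y$ such that
\begin{equation}\label{eq:twist}
\abs{\nabla_yc(x,y)-\nabla_yc(x',y)}\ge\kappa\abs{x-x'},\qquad x,x'\in[0,1],\ y\in Y'.
\end{equation}
We write $C$ for constants that depend only on $c$, $Y$, $g$, $\fl$ and $\fu$.

\subsection{Feasibility and optimality}
We recall the consequences of Kantorovich duality that we need~\cite[Theorems 5.10 and 10.28]{Villani}. There is a unique optimal map $T$. There are also functions $u$ on $[0,1]$ and $v$ on $\bar Y$, with $u(x)=\max_{y\in\bar Y}(-c(x,y)-v(y))$, whose slack
\[
S(x,y)=u(x)+v(y)+c(x,y)
\]
is non-negative and vanishes at $(T(y),y)$ for $\nu$-almost every $y$. We call $u$ the potential. It solves~\eqref{eq:PDE} almost everywhere~\cite[Corollary 2]{MP}.

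Let $L$ bound $\abs{c_x}$ and $\abs{c_{xx}}$ on $[0,1]\times\bar Y$. Then $\abs{u'}\le L$, and $u''\ge-L$ in the sense of distributions. In particular, $u$ is differentiable outside a countable set. Since $T\#\nu=\mu$ has no atoms,
\begin{equation}\label{eq:foc}
S(T(y),y)=S_x(T(y),y)=0\qquad\text{for $\nu$-almost every }y .
\end{equation}

\subsection{Local formulation}
Replacing global minimisers by local ones in~\eqref{eq:PDE} leads to
\begin{equation}\label{eq:local}
\int_Y\bigl(u''(x)+c_{xx}(x,y)\bigr)^+\,\delta\bigl(u'(x)+c_x(x,y)\bigr)\,g(y)\,dy=f(x),
\end{equation}
where $\delta$ is the Dirac mass. This is the equation discretised in~\cite{CH}. We describe that scheme for $Y=(0,1)^2$ and $f=g=1$.

Let $x_i=ih_X$ with $h_X=1/N$, and let $\mathcal G_Y=\bar Y\cap h_Y\mathbb Z^2$ with $1/h_Y$ an integer. Put $p_i=(V_{i+1}-V_i)/h_X$ and $\tau=h_Y^2+h_X/h_Y$. The equations for $0<i<N$ are $I_i(V)=1+\tau V_i$, where
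\[
I_i(V)=h_Y^2\sum_{y\in\mathcal G_Y}\Bigl(\frac{p_i-p_{i-1}}{h_X}+c_{xx}\Bigr)^+\frac1\varepsilon\Bigl(1-\frac{\max\{p_{i-1}+c_x,\,-p_i-c_x,\,0\}}{\varepsilon}\Bigr)^+ .
\]
The derivatives of $c$ are evaluated at $(x_i,y)$. The width $\varepsilon$ may vary with $(x_i,y)$, and it satisfies $h_Y\le\varepsilon\le\Lambda h_Y$ for a constant $\Lambda$ determined by $c$. The boundary equations are
\[
p_0=\inf_Y\bigl(-c_x(0,\cdot)\bigr)+h_XV_0,\qquad p_{N-1}=\sup_Y\bigl(-c_x(1,\cdot)\bigr)-h_XV_N .
\]

We test the scheme with the cost
\begin{equation}\label{eq:badcost}
c(x,y)=\tfrac1{10}\,t^2(1+\beta t),\qquad t=x-y_1,\quad\beta=\tfrac1{10}(8+y_2).
\end{equation}
Condition (H2) holds because $\partial_{y_2}c=t^3/100$, and $\partial_{y_1}c_x\neq0$ at $t=0$. The cost is non-negative and vanishes only at $t=0$. Hence $T(y)=y_1$ and $u=0$.

For $u=0$, integrate first in $y_1$. The left side of~\eqref{eq:local} becomes the average over $y_2$ of the number of non-degenerate local minima of $c$ in $t\in(x-1,x)$. This number is one, so $u$ also solves~\eqref{eq:local}. All the hypotheses of~\cite{CH} are therefore satisfied. Below, $\osc$ denotes the maximum minus the minimum.

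\begin{proposition}[Failure of convergence]\label{prop:fail}
For the cost~\eqref{eq:badcost} there is $\gamma>0$ with the following property. If $h_X\le h_Y$ and $h_Y$ is small, then the solution of the scheme above satisfies $\osc V\ge\gamma$. In particular, no normalisation of $V$ converges uniformly to the potential.
\end{proposition}

\begin{proof}
Note that $\abs{c_x}<1$, $\abs{c_{xx}}<1$ and $\inf_Y(-c_x(0,\cdot))=-0.07$.

We first show that $\tau\max V\le C$. Let $\phi(x)=2(x-\frac12)^2$, and let $i$ maximise $V_i-\phi(x_i)$. If $i=0$, then $p_0\le-1$ and the boundary equation gives $V_0\le0$. In the same way, $V_N\le0$ if $i=N$. Otherwise $1+\tau V_i=I_i(V)\le I_i(\phi)$, because $I_i$ is non-increasing in $V_i-V_{i\pm1}$. Each term in the sum defining $I_i(\phi)$ is at most $5/h_Y$, and it vanishes unless $\abs{\phi'(x_i)+c_x(x_i,y)}\le(\Lambda+2)h_Y$. As $\nabla_yc_x\ne0$, at most $C/h_Y$ grid points satisfy this condition. So $I_i(\phi)\le C$. The claim follows from $\max V\le V_i+\frac12$.

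It follows that $p_0\le-0.07+Ch_X/\tau\le-0.07+Ch_Y\le-0.02$.

Now let $0<x_i\le1/20$, and suppose that $p_{i-1}\le p\le p_i$ for some $p\in[-0.02,0]$. For each $y_2$, the function $-c_x$ equals $0$ at $t=0$ and is less than $-0.02$ at $t=-0.95$. So $p+c_x(x_i,\cdot)$ has a zero on every horizontal grid line. At the nearest grid point, the maximum appearing in $I_i$ is at most $\abs{p+c_x}\le h_Y/2\le\varepsilon/2$. Summing over the lines gives
\[
C\ge1+\tau V_i=I_i(V)\ge\frac1{2\Lambda}\Bigl(\frac{p_i-p_{i-1}}{h_X}-1\Bigr)^+ .
\]
Thus the truncation of $p_i$ to $[-0.02,0]$ increases by at most $Ch_X$ per step while $x_i\le1/20$. There is then a fixed $x_*>0$ such that $p_i\le-0.01$ whenever $x_i\le x_*$. Hence $\osc V\ge0.01\,x_*$.
\end{proof}

A change of boundary conditions is not a general remedy, since a smooth potential need not solve~\eqref{eq:local} at all. Take $c=t^2(1-\beta t+t^2)$ with $\beta=(38+y_2)/20$. As before, (H2) holds and $u=0$. This cost has a second local minimum at
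\[
t=\tfrac18\bigl(3\beta+\sqrt{9\beta^2-32}\bigr)\in[0.8,0.92].
\]
The left side of~\eqref{eq:local} therefore equals $1$ for $x<0.8$ and $2$ for $x>0.92$. For this reason we keep the global minimisation in~\eqref{eq:PDE}.

\section{Numerical method}\label{sec:method}

\subsection{Discretisation of the domains}
Let $N\ge3$, $h=h_X=1/N$ and $x_j=jh$. For $0\le j\le N$, define
\[
X_j=[x_{j-1/2},x_{j+1/2})\cap X,\qquad\mu_j=\mu(X_j).
\]
We refer to $[x_i,x_{i+1}]$ as \emph{edge} $i$, for $0\le i<N$.

Partition $Y$ by a grid of cubes of side $h_Y\le1$, and choose a point $y_Q$ in each piece $Q$. On $Q$, set
\begin{align*}
c^h(x,y)&=c(x,y_Q)+\nabla_yc(x,y_Q)\cdot(y-y_Q),\\
g^h(y)&=Z^{-1}\bigl(g(y_Q)+\nabla g(y_Q)\cdot(y-y_Q)\bigr)^+ .
\end{align*}
The constant $Z$ makes $\nu^h=g^h\,dy$ a probability measure on $Y$. For small $h_Y$, Taylor's theorem gives
\begin{equation}\label{eq:data}
\abs{c^h_x-c_x}\le Ch_Y^2,\qquad\abs{c^h_x}+\abs{c^h_{xx}}\le C,\qquad\|g^h-g\|_{L^1(Y)}\le Ch_Y^2 .
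\end{equation}

\subsection{Discretisation of the equation}
The integral of~\eqref{eq:PDE} over $X_j$ says that the set transported into $X_j$ has mass $\mu_j$. We approximate this set by the cell
\[
\Lag_j(U)=\{y\in Y\mid U_j+c^h(x_j,y)\le U_l+c^h(x_l,y)\text{ for all }l\},
\]
and solve
\begin{equation}\label{eq:scheme}
F_j(U)\equiv\frac{\mu_j-\nu^h(\Lag_j(U))}{h_X}=0,\qquad j=0,\ldots,N.
\end{equation}
No boundary condition is needed.

Within each $Q$, the functions $c^h(x_j,\cdot)$ are affine, and their slopes are distinct by~\eqref{eq:twist}. The cells therefore overlap in null sets and form a power diagram in $Q$. We define the discrete map by $T^h=x_j$ on $\Lag_j(U)$.

When $Y$ is polyhedral, $F_j$ is a sum of integrals of affine functions over polyhedra and can be evaluated exactly. This takes the place of the regularised delta function, in the spirit of the geometric quadrature of Min and Gibou~\cite{MG}. For $m=2$, each diagram can be computed in $\bO(N\log N)$ operations~\cite{Aur}. Up to the logarithm, one evaluation of~\eqref{eq:scheme} then costs the same as one evaluation of the scheme in~\cite{CH}.

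\subsection{Monotonicity and convergence}

\begin{lemma}[Monotonicity and existence]\label{lem:mon}
The scheme~\eqref{eq:scheme} is monotone and has a solution.
\end{lemma}

\begin{proof}
The cell $\Lag_j(U)$ depends only on the differences $U_j-U_l$, and it shrinks when they increase. This is monotonicity. For existence, we use the usual variational argument~\cite{AHA}. The function
\[
U\mapsto\sum_j\mu_jU_j-\int_Y\min_j\bigl(U_j+c^h(x_j,y)\bigr)\,d\nu^h(y)
\]
is differentiable with gradient $h_XF$, since ties occur on null sets. It is unchanged when a constant is added to $U$. On $\{\min U=0\}$ it is at least $(\min_j\mu_j)\max U-C$. It therefore attains its minimum, and $F=0$ there.
\end{proof}

We do not need uniqueness, since the estimates below hold for every solution.

The error is controlled by how well $u'$ is approximated by affine functions at the scale of the grid. Put $J_i=[x_{i-1},x_{i+2}]\cap[0,1]$ and
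\begin{equation}\label{eq:modulus}
E_i=h_X\inf_{q\text{ affine}}\|u'-q\|_{L^\infty(J_i)},\qquad\E(u,h_X)=\sum_{i=0}^{N-1}E_i .
\end{equation}
This is a discrete form of the averaged moduli of smoothness of Sendov and Popov~\cite{SP}.

\begin{theorem}[Error estimate]\label{thm:main}
Assume Hypothesis~\ref{hyp}. For all $N\ge3$ and all sufficiently small $h_Y$, independently of $N$, every solution $U$ of~\eqref{eq:scheme} satisfies
\begin{equation}\label{eq:main}
\osc_j\bigl(U_j-u(x_j)\bigr)\le C\bigl(\E(u,h_X)+h_X^2+h_Y^2\bigr).
\end{equation}
Moreover, $\|T^h-T\|_{L^1(\nu)}\le C(h_X+h_Y^2)$.
\end{theorem}

If $U$ and $u$ are normalised to have the same mean over the grid, the left side of~\eqref{eq:main} bounds $\max_j\abs{U_j-u(x_j)}$.

\begin{corollary}[Rates]\label{cor:rates}
The error in~\eqref{eq:main} is always $\bO(h_X+h_Y^2)$. If $u'$ is absolutely continuous, it is $\bO(h_X\,\omega(3h_X)+h_X^2+h_Y^2)$, where
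\[
\omega(r)=\sup_{0<t\le r}\int_0^{1-t}\abs{u''(x+t)-u''(x)}\,dx .
\]
In particular, it is $\bO(h_X^{1+\alpha}+h_Y^2)$ if $\omega(r)=\bO(r^\alpha)$ with $0<\alpha\le1$, and it is $\bO(h_X^2+h_Y^2)$ if $u''$ has bounded variation.
\end{corollary}

\begin{proof}
Each point lies in the interior of at most three of the intervals $J_i$. Taking $q$ constant shows that $\E$ is at most $3h$ times the total variation of $u'$. That variation is bounded because $\abs{u'}\le L$ and $u''\ge-L$. Thus $\E\le Ch$.

If $u'$ is absolutely continuous, let $q$ interpolate $u'$ at the ends of $J_i$. Then
\[
\|u'-q\|_{L^\infty(J_i)}\le\frac1{2h}\int_{J_i}\int_{J_i}\abs{u''(x)-u''(z)}\,dx\,dz .
\]
Summing over $i$ gives $\E\le9h\,\omega(3h)$.
\end{proof}

Under the assumption $u\in C^2(X)\cap C^1(\bar X)$ made in~\cite{CH}, $u'$ is absolutely continuous, so the error is $o(h_X)+\bO(h_Y^2)$. For the two costs of Section~\ref{sec:pde} it is $\bO(h_X^2+h_Y^2)$.

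\section{Convergence analysis}\label{sec:proof}

We first bound the sensitivity of the cells to changes in the grid function. This accounts for the discretisation of $Y$ and leads to a first order estimate. We then compare the cells of the exact potential with the sets $T^{-1}(X_j)$. The proof ends with a mass balance on the level sets of the error.

For a grid function $V$, let $k_V(y)$ be the index that minimises $V_j+c(x_j,y)$, with the exact cost. By~\eqref{eq:twist}, it is unique for almost every $y\in Y'$. We identify functions on $[0,1]$ with their restrictions to the grid, so $V+px$ has values $V_j+px_j$.

The following observation will be used several times. Let $\theta$ be an increasing grid function. Then
\begin{equation}\label{eq:sandwich}
\begin{gathered}
V_j+c(x_j,y)<V_l+c(x_l,y)+\abs{\theta_l-\theta_j}\quad\text{for all }l\ne j\\
\Longrightarrow\qquad k_{V+\theta}(y)\le j\le k_{V-\theta}(y).
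\end{gathered}
\end{equation}
Indeed, $j$ beats every $l>j$ for $V+\theta$, and every $l<j$ for $V-\theta$.

\subsection{Consistency in $Y$}

\begin{lemma}[Sensitivity of the cells]\label{lem:sens}
For all grid functions $V$ and $\phi$, all edges $i$ and all $p>0$,
\begin{gather}
\int_Y\abs{x_{k_{V+\phi}}-x_{k_V}}\,dy\le C\sum_{l=0}^{N-1}\abs{\phi_{l+1}-\phi_l},\label{eq:L1}\\
\abs{\{y\in Y\mid k_{V+px}\le i<k_V\}}\le Cp .\label{eq:Linf}
\end{gather}
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to prove~\eqref{eq:L1} for $\phi_j=\lambda\mathbf 1_{j>i}$ with $\lambda>0$. Define
\[
\Psi(y)=\min_{j\le i}\bigl(V_j+c(x_j,y)\bigr)-\min_{j>i}\bigl(V_j+c(x_j,y)\bigr).
\]
Let $j^-\le i<j^+$ be the two minimising indices, and put $\ell=x_{j^+}-x_{j^-}$. The integrand in~\eqref{eq:L1} equals $\ell$ on $\{0<\Psi<\lambda\}$ and vanishes almost everywhere else.

Set $\mathbf n(y)=-\nabla_yc_x(x_i,y)$. Almost everywhere in $Y'$ we have $\nabla\Psi=\nabla_yc(x_{j^-},y)-\nabla_yc(x_{j^+},y)$, and so
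\[
\abs{\nabla\Psi-\ell\,\mathbf n}\le C\ell^2,\qquad\abs{\nabla\Psi}\ge\kappa\ell,\qquad\abs{\mathbf n}\ge\kappa .
\]
For a large constant $M$, the vector field $\xi=\mathbf n+M\nabla\Psi$ therefore satisfies $\xi\cdot\nabla\Psi\ge\kappa^2\ell$.

Fix $\chi\in C_c^\infty(Y')$ with $\chi\ge0$ and $\chi=1$ on $Y$. On bounded sets, both minima in $\Psi$ are Lipschitz and semiconcave, with constants depending only on $c$. Their Laplacians are thus measures of locally bounded mass. Hence $\operatorname{div}(\chi\xi)$ is a measure of total mass at most $C$. With $\Psi_\lambda=\min\{\Psi^+,\lambda\}$, integration by parts gives
\[
\kappa^2\int_{Y\cap\{0<\Psi<\lambda\}}\ell\,dy\le\int\chi\,\xi\cdot\nabla\Psi_\lambda\,dy=-\int\Psi_\lambda\operatorname{div}(\chi\xi)\le C\lambda .
\]
This proves~\eqref{eq:L1}.

For~\eqref{eq:Linf}, consider
\[
H(p,\lambda)=\int_Y\min_j\bigl(V_j+px_j+\lambda\mathbf 1_{j>i}+c(x_j,y)\bigr)\,dy .
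\]
The minimising index $k$ is unique almost everywhere. So $H$ is $C^1$, with $\partial_pH=\int_Yx_k\,dy$ and $\partial_\lambda H=\abs{\{y\in Y\mid k>i\}}$. By~\eqref{eq:L1}, $\abs{\partial_pH(p,\lambda)-\partial_pH(p,0)}\le C\lambda$. Integrate in $p$, divide by $\lambda$ and let $\lambda\to0$. The result is
\[
\abs{\partial_\lambda H(p,0)-\partial_\lambda H(0,0)}\le Cp .
\]
This is~\eqref{eq:Linf}, because $k_{V+px}\le k_V$ by~\eqref{eq:sandwich}.
\end{proof}

From now on, $U$ is a solution of~\eqref{eq:scheme}.

\begin{lemma}[Consistency in $Y$]\label{lem:consY}
There is a number $\eta\le Ch_Y^2$ such that
\begin{equation}\label{eq:residual}
\Bigl|\nu\{k_U\le i\}-\sum_{j\le i}\mu_j\Bigr|\le\eta\qquad\text{for every }i.
\end{equation}
In addition, $\int\abs{T^h-x_{k_U}}\,d\nu\le Ch_Y^2$.
\end{lemma}

\begin{proof}
Let $p=Ch_Y^2$ be strictly larger than the Lipschitz constant of $c^h-c$ in $x$; see~\eqref{eq:data}. By~\eqref{eq:sandwich}, both $T^h$ and $x_{k_U}$ lie between $x_{k_{U+px}}$ and $x_{k_{U-px}}$. The second claim now follows from~\eqref{eq:L1}, since $g$ is bounded. By~\eqref{eq:Linf}, the masses $\nu\{k_U\le i\}$ and $\nu\{T^h\le x_i\}$ differ by at most $Cp$. The latter differs by at most $\|g^h-g\|_{L^1}$ from $\nu^h\{T^h\le x_i\}=\sum_{j\le i}\mu_j$.
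\end{proof}

\subsection{A first order bound}
Write $w_j=U_j-u(x_j)$ and $S_j=S(x_j,y)$. Then $k_u$ minimises $S_j$, and $k_U$ minimises $S_j+w_j$.

The next proof averages the local oscillation of a monotone function. This device is used for convex gradients in~\cite{CDM} and in~\cite[Section 2]{Ford}.

\begin{lemma}[First order bound]\label{lem:first}
We have $\sum_i\abs{w_{i+1}-w_i}\le C(h+\eta)$.
\end{lemma}

\begin{proof}
Every cell $\Lag_j(U)$ is non-empty. By~\eqref{eq:data}, there is then a constant $L'\ge L$ with
\[
\abs{U_{j+1}-U_j}\le L'h,\qquad U_{j+1}-2U_j+U_{j-1}\ge-L'h^2 .
\]
Extend $U$ to $[0,1]$ so that $U+L'x^2/2$ is piecewise linear and convex, and put $w=U-u$. The function $\Theta=U'+u'+4L'x$ is bounded and increasing. Its increments dominate those of $w'$ and of $S_x(\cdot,y)$ in absolute value.

Fix $r\ge h$ and write $x=T(y)$. Since $S\ge0$, every node satisfies
\[
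w(x_{k_U})\le w(x_l)+S(x_l,y).
\]
Suppose that $2r<x<1-2r$. Choose $x_l$ with $r\le\abs{x_l-x}\le2r$ and $w'(x)(x_l-x)\le0$. Using~\eqref{eq:foc}, we obtain
\[
w(x)-w(x_{k_U})\ge r\abs{w'(x)}-4r\bigl(\Theta(x+2r)-\Theta(x-2r)\bigr).
\]
The remaining $y$ have mass at most $Cr$. For these, the nearest node gives $w(x)-w(x_{k_U})\ge-Ch\ge r\abs{w'(x)}-Cr$. Integration yields
\[
\fl\,r\|w'\|_{L^1}-Cr^2\le\int\bigl(w(T)-w(x_{k_U})\bigr)\,d\nu\le(\fu h+\eta)\|w'\|_{L^1}.
\]
The last inequality holds because, by~\eqref{eq:residual}, the distribution functions of $T$ and $x_{k_U}$ differ by at most $\fu h+\eta$. Take $r=2(\fu h+\eta)/\fl$.
\end{proof}

\subsection{Consistency in $X$}
Let $j(y)$ be the index with $T(y)\in X_{j(y)}$, so that $\nu\{j(y)=l\}=\mu_l$. We compare $j(y)$ with $k_u(y)$. The two indices can be far apart, because $S(\cdot,y)$ may have several minima of almost the same height.

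We need some notation. Put
\[
e_i=E_i+h^3,\qquad\D=\sum_ie_i=\E(u,h)+h^2 .
\]
For $0<p<N$, define the second differences
\[
s_p=S_{p+1}-2S_p+S_{p-1},\qquad a_p=u(x_{p+1})-2u(x_p)+u(x_{p-1})+Lh^2 .
\]
Extend them by $s_0=s_1$ and $s_N=s_{N-1}$, and likewise for $a$. The numbers $s_p$ depend on $y$, while the $a_p$ do not. To each edge we assign the weight $b_i=\min\{a_i,a_{i+1}\}$. The bounds on $u$ and $c$ give
\begin{equation}\label{eq:ab}
a_p\ge0,\qquad a_p-2Lh^2\le s_p\le a_p,\qquad\sum_ib_i\le Ch .
\end{equation}

By~\eqref{eq:modulus} and (H1), on $J_i$ the functions $u'$ and $S_x(\cdot,y)$ are within $Ce_i/h$ of affine functions. Hence
\begin{equation}\label{eq:third}
\abs{s_{i+1}-s_i}+\abs{a_{i+1}-a_i}\le Ce_i .
\end{equation}
If $T(y)\in J_i$, then~\eqref{eq:foc} also gives
\[
S(x,y)=\frac{s}{2h^2}\bigl(x-T(y)\bigr)^2+\bO(e_i)\qquad\text{on }J_i,
\]
where $s$ may be either $s_i$ or $s_{i+1}$. As $S\ge0$ and $J_i$ has length at least $2h$, this forces $s\ge-Ce_i$. We may therefore replace $s$ by $s^+$. Whenever $j=j(y)\in\{i,i+1\}$, we conclude that for either choice of $s$,
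\begin{align}
S_{i+1}-S_i&=s^+\,\frac{x_{i+1/2}-T(y)}{h}+\bO(e_i),\label{eq:A}\\
S_j&\le s^+/8+Ce_i .\label{eq:B}
\end{align}
In the next two proofs we treat the nodes to the right of $j$. Those to the left are handled by the reflection $x\mapsto1-x$.

\begin{lemma}[Mean displacement]\label{lem:round}
We have $\int\abs{x_{j(y)}-x_{k_u(y)}}\,d\nu\le C\D$.
\end{lemma}

\begin{proof}
Let $j=j(y)$, $l>j$ and $d=e_j+\cdots+e_{l-1}$. We claim that $S_j-S_l\le Cd$. By~\eqref{eq:A} and~\eqref{eq:third}, there is a constant $C_1$ with
\[
S_{j+1}-S_j\ge-C_1d,\qquad s_p\ge s_{j+1}-C_1d\quad(j<p<l).
\]
If $s_{j+1}\ge2C_1d$, then $S_{p+1}\ge S_p$ for $j<p<l$, and so $S_l\ge S_j-C_1d$. Otherwise~\eqref{eq:B} gives $S_j\le Cd$, and the claim follows from $S_l\ge0$.

Now apply~\eqref{eq:sandwich} with $\theta_l=C'\sum_{i<l}e_i$ and $C'$ large. Both $j$ and $k_u$ lie between $k_{u+\theta}$ and $k_{u-\theta}$. The lemma follows from~\eqref{eq:L1}.
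\end{proof}

A finer statement is needed for those $y$ at which $k_u$ is substantially better than $j$. Let $K$ be a large integer, and let $e_j^*$ be the sum of $e_i$ over the edges contained in $[x_{j-K},x_{j+K}]$. Define
\begin{align*}
B&=\bigl\{y\mid S_{j(y)}-S_{k_u(y)}>Ke^*_{j(y)}\bigr\},\\
\rho_i&=\nu\{y\in B\mid\text{edge $i$ lies between $j(y)$ and $k_u(y)$}\}.
\end{align*}

\begin{lemma}[Flux through an edge]\label{lem:flux}
For all sufficiently large $K$,
\[
\max_i\rho_i\le\frac{Ch}K,\qquad\sum_ib_i\rho_i\le Ch\D ,
\]
where $C$ does not depend on $K$.
\end{lemma}

\begin{proof}
Let $y\in B$, $j=j(y)$ and $k=k_u(y)$, and suppose that $k>j$. Then $S_j>Ke_j^*$. For large $K$,~\eqref{eq:B} gives $s_{j+1}\ge4S_j$. It then follows from~\eqref{eq:third} that
\begin{equation}\label{eq:convex}
s_p\ge2S_j\qquad\text{for }j<p\le\min\{j+K,N\}.
\end{equation}
By~\eqref{eq:A}, $S_j-S_{j+1}\le Ce_j\le\frac12Ke_j^*$. This has two consequences. First, $k\ne j+1$. Second, $S_{j+1}-S_j\ge-S_j/2$, and so~\eqref{eq:convex} implies that $S_l>S_j$ for $j+2\le l\le j+K+1$.

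Consider any $l\ge j+2$ with $S_l\le S_j$; the index $k$ is one such. We have just seen that $l\ge j+K+2$. Since $S\ge0$,
\[
\sum_{j<p<l}s_p=(S_l-S_{l-1})-(S_{j+1}-S_j)\le2S_j .
\]
Combining this with~\eqref{eq:ab} and~\eqref{eq:convex}, we find
\[
2KS_j\le\sum_{j<p<l}a_p\le2S_j+2Lh(x_l-x_j).
\]
Therefore
\begin{equation}\label{eq:tie}
S_j\le\frac{Ch}K(x_l-x_j),\qquad\sum_{j\le i<l}b_i\le2\sum_{j<p<l}a_p\le Ch(x_l-x_j).
\end{equation}
Take $l=k$ in the second inequality and integrate over $B$. By Lemma~\ref{lem:round}, this gives $\sum_ib_i\rho_i\le Ch\D$.

It remains to bound the mass of the $y\in B$ with $j\le i<k$, for a fixed edge $i$. There are two cases.

Suppose that $i=j$ and $S_{j+1}<S_j$. Then~\eqref{eq:A} gives
\[
0\le x_{i+1/2}-T(y)\le\frac{Che_j}{s_{j+1}}\le\frac{Ch}K .
\]
These $y$ have mass at most $C\fu h/K$.

In the other case, the first inequality in~\eqref{eq:tie} shows that $S_j-S_l<p(x_l-x_j)$ for all $l>i$, with $p=C'h/K$ and $C'$ a suitable constant. Hence $k_{u+px}\le i<k_u$. By~\eqref{eq:Linf}, these $y$ also have mass at most $Ch/K$.
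\end{proof}

\subsection{Proof of the error estimate}
The last step balances the mass entering and leaving a level set of $w$. A qualitative balance of this kind underlies Aleksandrov's uniqueness argument, as adapted to optimal transport in~\cite{McCann}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eta+h^2>\fl h/8$, then Lemma~\ref{lem:first} gives $\osc w\le C(\eta+h^2)$, and~\eqref{eq:main} holds. Assume therefore that $\eta+h^2\le\fl h/8$. By Lemma~\ref{lem:flux}, we can fix $K$, depending only on the data, so that $\rho_i\le\fl h/24$ for all $i$. With $\rho_{-1}=\rho_N=0$, set
\[
\bar\rho_i=\rho_{i-1}+\rho_i+\rho_{i+1}+\eta+h^2,\qquad\sigma_i=\frac{2\bar\rho_i}{\fl h}\le\frac12 .
\]

\emph{Exceptional levels.} Let $C_2$ be the constant implicit in~\eqref{eq:A}, and let $w_i^-=\min\{w_i,w_{i+1}\}$. To each node $j$ and each edge $i$, we attach the intervals
\[
P_j=[w_j,\ w_j+Ke_j^*],\qquad P_i'=\bigl[w_i^-,\ w_i^-+b_i\sigma_i+C_2e_i+K(e_i^*+e_{i+1}^*)\bigr].
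\]
We estimate their total length. Clearly $\sum_je_j^*\le2K\D$. By~\eqref{eq:third}, $\abs{b_{i+1}-b_i}\le C(e_i+e_{i+1})$. Together with $\rho_i\le Ch$ and Lemma~\ref{lem:flux}, this gives $\sum_ib_i\rho_{i\pm1}\le Ch\D$. Since $\sum_ib_i\le Ch$, it follows that $\sum_ib_i\sigma_i\le C(\D+\eta)$. The total length is thus at most $C(\D+\eta)$.

To prove~\eqref{eq:main}, it suffices to show that these intervals cover $(\min w,\max w)$. Suppose that some level $t$ in this range lies in none of them. Let $A=\{j\mid w_j>t\}$, and let $\partial A$ be the set of edges with exactly one endpoint in $A$. This set is non-empty. Since $k_U$ minimises $S_l+w_l$ and $k_u$ minimises $S_l$,
\begin{equation}\label{eq:star}
w_{k_U}\le w_l+S_l-S_{k_u}\qquad\text{for every }l.
\end{equation}

\emph{Mass entering $A$.} Suppose that $j=j(y)\notin A$ and $k_U(y)\in A$. Taking $l=j$ in~\eqref{eq:star} gives $w_j\le t<w_j+S_j-S_{k_u}$. As $t\notin P_j$, we have $y\in B$. Taking $l=k_u$ shows that $k_u\in A$, so some edge of $\partial A$ lies between $j$ and $k_u$. Hence
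\begin{equation}\label{eq:in}
\nu\{j\notin A,\ k_U\in A\}\le\sum_{i\in\partial A}\rho_i .
\end{equation}

\emph{Mass leaving $A$.} Let $i\in\partial A$. By symmetry, assume that $w_i\le t<w_{i+1}$. Consider the points $y\notin B$ with
\[
x_{i+1/2}<T(y)<x_{i+1/2}+\sigma_ih .
\]
For these, $j(y)=i+1\in A$. In~\eqref{eq:A} we may choose $s$ so that $s^+\le b_i$. Then~\eqref{eq:star} with $l=i$ gives
\[
w_{k_U}\le w_i+(S_i-S_{i+1})+(S_{i+1}-S_{k_u})\le w_i+b_i\sigma_i+C_2e_i+Ke_{i+1}^* .
\]
The right side is less than $t$, because $t\notin P_i'$. So $k_U\notin A$.

The points of $B$ with $j(y)=i+1$ have mass at most $\rho_i+\rho_{i+1}$. The set under consideration therefore has mass at least $\fl\sigma_ih-\rho_i-\rho_{i+1}\ge\bar\rho_i$. The sets obtained from different edges are disjoint, since $T(y)$ lies in the interior of edge $i$. Hence
\begin{equation}\label{eq:out}
\nu\{j\in A,\ k_U\notin A\}\ge\sum_{i\in\partial A}\bar\rho_i>\sum_{i\in\partial A}(\rho_i+\eta).
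\end{equation}

\emph{Conclusion.} Subtracting~\eqref{eq:in} from~\eqref{eq:out}, we get
\[
\sum_{j\in A}\mu_j-\nu\{k_U\in A\}>\eta\cdot\#\partial A .
\]
The left side is a signed sum of the quantities in~\eqref{eq:residual}, with one term for each $i\in\partial A$. It is therefore at most $\eta\cdot\#\partial A$. This contradiction proves~\eqref{eq:main}.

For the map, write
\[
\abs{T^h-T}\le\abs{T^h-x_{k_U}}+\abs{x_{k_U}-x_{k_u}}+\abs{x_{k_u}-x_{j}}+h/2 .
\]
The first term has integral at most $Ch_Y^2$ by Lemma~\ref{lem:consY}. The second has integral at most $C(h+\eta)$ by~\eqref{eq:L1} and Lemma~\ref{lem:first}. The third has integral at most $C\D\le Ch$ by Lemma~\ref{lem:round}.
\end{proof}

\section{Examples}\label{sec:examples}

We show that the rates in Corollary~\ref{cor:rates} are attained, using problems for which the scheme can be solved by hand.

In each case $m=2$, $f=g=1$ and $c(x,y)=-x\,q(y_1)$ with $q'>0$. Let $G(t)$ be the area of $Y\cap\{y_1\le t\}$. Then $T(y)=G(y_1)$ and $u'=q\circ G^{-1}$. The discrete cost has the form $-x\,q^h(y_1)$, with $q^h$ continuous and increasing. The cells are therefore ordered by $y_1$, and cells $i$ and $i+1$ are separated by the line $q^h(y_1)=(U_{i+1}-U_i)/h$. Consequently,
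\begin{equation}\label{eq:midpoint}
U_{i+1}-U_i=h\,q^h\bigl(G^{-1}(x_{i+1/2})\bigr)
\end{equation}
whenever $G^{-1}$ is continuous at $x_{i+1/2}$.

\subsection{Disconnected target}
Let $q(y_1)=y_1$, so that $q^h=q$, and let $Y=\bigl((0,\frac13)\cup(\frac43,2)\bigr)\times(0,1)$. Then $u'(x)=x+\mathbf 1_{x>1/3}$. If $N\equiv1\pmod3$, then~\eqref{eq:midpoint} gives $w_{i+1}-w_i=h_X/3$ on the edge containing $\frac13$. First order is thus the exact rate for general potentials.

\subsection{Pointed target}
Keep $q(y_1)=y_1$. For $0<\alpha<1$, let
\[
Y=\{0<y_1<1,\ 0<y_2<y_1^{1/\alpha-1}/\alpha\},
\]
which is a triangle when $\alpha=\frac12$. Here $u'(x)=x^\alpha$ and $\omega(r)\le r^\alpha$. On the first edge,
\[
w_1-w_0=\Bigl(2^{-\alpha}-\frac1{1+\alpha}\Bigr)h_X^{1+\alpha}>0 .
\]
So every intermediate rate is attained.

\subsection{Square target}
Let $q(y_1)=y_1^2$ and $Y=(1,2)\times(0,1)$, with $1/h_Y$ an integer and $y_Q$ the centre of $Q$. Then $u'(x)=(1+x)^2$ and $q^h(y_1)=y_1^2-(y_1-y_{Q,1})^2$. The sum of~\eqref{eq:midpoint} over all edges is the midpoint rule for $q^h$. It gives $w_0-w_N\ge h_X^2/12$ in all cases, and $w_0-w_N=h_Y^2/12$ when $h_Y/h_X$ is an integer. Neither second order term in~\eqref{eq:main} can be improved, even for polynomial data.

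\section{Conclusions}\label{sec:conclusions}

Consistency and monotonicity for the local equation do not ensure convergence for transport between unequal dimensions. A monotone scheme for the non-local equation does converge. Its maximum norm error is of second order in $h_Y$ for every potential, and of an order between one and two in $h_X$ that is determined by the smoothness of $u$ in the mean. With $h_Y=h_X^{1/2}$, the error is $\bO(h_X)$ without any regularity. With $h_Y=h_X$, it is $\bO(h_X^2)$ when $u''$ has bounded variation. The corresponding formal rate in~\cite{CH} is $\bO(h_X^{2/3})$.

The proof uses the ordering of the interval, the twist condition and the lower bound on $f$. We make no claim for $n\ge2$, for untwisted costs or for vanishing $f$. We have also not analysed a solver for~\eqref{eq:scheme}, for which the damped Newton method of~\cite{KMT} is a natural starting point.

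\end{document}
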